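# A short proof of the convergence rate of gauge-based approximation in multiple objective programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The nondominated set of a bounded convex problem with $k+1$ criteria can be approximated from the inside by repeatedly adding a worst approximated point, where the approximation itself serves as the unit ball of the distance measure. Klamroth and Tind derived the convergence rate $O(m^{-2/k})$ for this algorithm from Kamenev's theory of adaptive polyhedral approximation. We give a self-contained proof that consists of one application of the Cauchy–Schwarz inequality and a comparison of volumes of balls. It shows that the error $\varepsilon_m$ after $m$ exactly solved iterations satisfies $\varepsilon_m/(1+\varepsilon_m)\le 64\,(m+1)^{-2/k}$, independently of the problem data and of the initial approximation. In the worst case this is optimal up to an absolute factor. For bounded nonconvex problems, a short argument shows that the error at the selected points tends to zero, without giving a rate.

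**Keywords** Multiple objective programming · Constrained optimization · Polyhedral gauges · Convergence rate

## 1 Introduction

A decision maker who regards the constraints of a model as negotiable needs to know how the objective can be traded against them. This information is contained in the nondominated set of the multiple objective program (MOP) in which the $k$ constraint functions of the constrained program (CP) become additional criteria. Since that set can rarely be computed exactly, it is approximated. As the criteria may be measured in unrelated units, neither the approximation method nor its error bound should depend on their scaling.

Klamroth et al. (2002) proposed a method of this kind, which measures the error by the gauge of the current approximation. Building on Rote (1992), they obtained the rate $O(m^{-2})$ for convex bicriteria problems. The main convergence result of Klamroth and Tind (2007, Theorem 16) is the rate $O(m^{-2/k})$ for convex problems with $k+1$ criteria. Its derivation quotes the results of Kamenev (1992, 1994) on the estimate refinement method and compares the points generated by the two algorithms. The comparison is delicate, because later candidate points depend on the order in which earlier ones were inserted.

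Direct proofs of such rates go back to a construction of Dudley (1974) and Bronshtein and Ivanov (1975); see Har-Peled and Jones (2019) for a short account. For adaptive algorithms we refer to Kamenev (1999), Efremov and Kamenev (2002) and Lotov et al. (2004, Chap. 8). Ararat et al. (2023) and Alshahrani (2026) carried the technique over to outer approximations in convex vector optimization. Lammel and Küfer (2023) obtained rates for sandwiching algorithms, with the polyhedral gauge as one of the quality indicators. In the shortest of the direct arguments known to us, each support point is displaced along its normal, the displaced points are shown to be separated, and they are counted by a packing estimate on a hypersurface that depends on the body. To apply this to a gauge error, one must also pass between gauge and Euclidean distances by means of inscribed and circumscribed balls.

We keep the plan of separating and counting, but replace the sum of a point and its normal by their *componentwise geometric mean*. After normalization, the resulting vectors lie on the Euclidean unit sphere, whatever the problem is, and the Cauchy–Schwarz inequality separates them directly in terms of the gauge error. No parallel body, surface area estimate, conversion of distances or second algorithm is needed. Such geometric means are familiar from the work of Lozanovskii (1969) on Banach lattices and their duals. We borrow this idea but none of his results, and we are not aware of an earlier application to adaptive approximation. The proof also yields an absolute constant. A bound of this form is known for the existence of approximating polytopes of general convex bodies (Naszódi et al. 2017), where the proof uses the Blaschke–Santaló inequality and its reverse.

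Section 2 describes the problem and the algorithm. The convergence rate is proven in Sect. 3.1 and shown to be sharp in Sect. 3.2. Section 3.3 treats nonconvex problems, and Sect. 4 concludes the paper.

## 2 Problem formulation

Vectors in $\mathbb R^{k+1}$, $k\ge1$, have components indexed by $0,\dots,k$. We write $u\leqq w$ if $u_i\le w_i$ for all $i$, and $\mathbb R^{k+1}_{\geqq}$, $\mathbb R^{k+1}_{\leqq}$ for the nonnegative and nonpositive orthants. The standard inner product and its norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. Moreover, $|u|:=(|u_0|,\dots,|u_k|)$, and $R(u):=\{w:|w|=|u|\}$ is the set of reflections of $u$.

### 2.1 Constrained and multiple objective programming problems

The MOP associated with the CP $\max\{f(x): g_1(x)\ge0,\dots,g_k(x)\ge0,\ x\in S\}$ is

$$
\max\ z(x):=(f(x),g_1(x),\dots,g_k(x))\quad\text{s.t. } x\in S. \tag{1}
$$

Let $Z:=z(S)$ and $Z_{\leqq}:=Z+\mathbb R^{k+1}_{\leqq}$. As in Klamroth and Tind (2007), $Z$ is bounded and $Z_{\leqq}$ is closed. Except in Sect. 3.3, $Z_{\leqq}$ is also convex and a reference point below all nondominated points is given. We translate the reference point to the origin and set

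$$
Y:=Z\cap\mathbb R^{k+1}_{\geqq},\qquad \bar Z:=\{u\in\mathbb R^{k+1}:|u|\in Z_{\leqq}\}.
$$

The set $\bar Z$ is compact, and it is convex because $|tu+(1-t)w|\leqq t|u|+(1-t)|w|$ for $0\le t\le1$. It contains $Y$, and every $u\in\bar Z$ satisfies $|u|\leqq z$ for some $z\in Y$.

### 2.2 The approximation algorithm

The initial approximation is a polytope $B_0\subseteq\bar Z$ that contains the origin in its interior and is invariant under sign changes of the coordinates. Given $B_m$ and its gauge $\gamma_m(z):=\min\{\lambda\ge0:z\in\lambda B_m\}$, the algorithm computes any optimal solution $y^m$ of

$$
\max\ \gamma_m(z)\quad\text{s.t. } z\in Y \tag{2}
$$

and sets $B_{m+1}:=\operatorname{conv}(B_m\cup R(y^m))$. All $B_m$ inherit the properties required of $B_0$. This is the algorithm of Klamroth and Tind (2007, Sect. 4.1), and (2) is their problem (25).

Scale the facet normals $d$ of $B_m$ so that the facet inequalities read $\langle d,z\rangle\le1$, and let $D_m$ be the set of nonnegative ones. The set of all these normals is invariant under sign changes, so

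$$
\gamma_m(z)=\max_{d\in D_m}\langle d,|z|\rangle . \tag{3}
$$

In particular, $|u|\leqq z$ implies $\gamma_m(u)\le\gamma_m(z)$. Hence the maximum in (2) exists and equals the maximum of $\gamma_m$ over $\bar Z$, which is at least $1$ since $B_m\subseteq\bar Z$. The *approximation error* after $m$ iterations and its normalized version are

$$
\varepsilon_m:=\gamma_m(y^m)-1\ge0,\qquad \eta_m:=\frac{\varepsilon_m}{1+\varepsilon_m}.
$$

Thus $(1-\eta_m)\bar Z\subseteq B_m\subseteq\bar Z$. Since the sets $B_m$ increase, $\varepsilon_m$ and $\eta_m$ are nonincreasing. If $\varepsilon_m=0$, the approximation is exact and remains unchanged from then on.

## 3 Convergence of the approximation

### 3.1 Convergence rate for convex problems

For each iteration $j$, use (3) to choose $d^j\in D_j$ with $\langle d^j,y^j\rangle=1+\varepsilon_j$. Both $d^j$ and $y^j$ are nonnegative, so we can define a vector $s^j$ by

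$$
s^j_i:=\sqrt{\frac{d^j_i\,y^j_i}{1+\varepsilon_j}},\qquad i=0,\dots,k.
$$

Then $\|s^j\|_2=1$. The square of $s^j_i$ is the share of criterion $i$ in the weighted sum $\langle d^j,y^j\rangle$.

Consider two iterations $p<q$. Since $y^p$ is optimal in iteration $p$, and since it belongs to $B_q$, we have

$$
\langle d^p,y^q\rangle\le\gamma_p(y^q)\le1+\varepsilon_p,\qquad
\langle d^q,y^p\rangle\le\gamma_q(y^p)\le1 .
$$

Regrouping the factors under the square roots and applying the Cauchy–Schwarz inequality gives

$$
\langle s^p,s^q\rangle^2
=\frac{\Big(\sum_{i=0}^k\sqrt{d^p_i y^q_i}\,\sqrt{d^q_i y^p_i}\Big)^2}{(1+\varepsilon_p)(1+\varepsilon_q)}
\le\frac{\langle d^p,y^q\rangle\,\langle d^q,y^p\rangle}{(1+\varepsilon_p)(1+\varepsilon_q)}
\le\frac1{1+\varepsilon_q}=1-\eta_q. \tag{4}
$$

As long as the error is large, the unit vectors $s^j$ are therefore far apart. It remains to count how many of them fit on the sphere.

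**Theorem 1** *Consider a CP with $k\ge1$ constraints and its associated MOP* (1)*, where $Z$ is bounded and $Z_{\leqq}$ is closed and convex. For every $m\ge0$, the algorithm of Sect. 2.2 satisfies*

$$
\frac{\varepsilon_m}{1+\varepsilon_m}\le16\left(\frac2{m+1}\right)^{2/k}\le64\,(m+1)^{-2/k}. \tag{5}
$$

*In particular, $\varepsilon_m\le64(1+\varepsilon_0)(m+1)^{-2/k}=O(m^{-2/k})$.*

*Proof* We may assume that $\eta_m>0$. For $0\le p<q\le m$, the inequality $2-2c\ge1-c^2$ and (4) yield

$$
\|s^p-s^q\|_2^2=2-2\langle s^p,s^q\rangle\ge1-\langle s^p,s^q\rangle^2\ge\eta_q\ge\eta_m .
$$

The open Euclidean balls of radius $r:=\frac12\sqrt{\eta_m}<1$ around $s^0,\dots,s^m$ are thus disjoint. They lie in the shell $\{u:1-r\le\|u\|_2\le1+r\}$, and comparing volumes gives

$$
(m+1)\,r^{k+1}\le(1+r)^{k+1}-(1-r)^{k+1}=2\sum_{l\text{ odd}}\binom{k+1}{l}r^l\le2^{k+1}r .
$$

Hence $r\le2\,(2/(m+1))^{1/k}$, and $\eta_m=4r^2$ gives (5). The last assertion follows from $\varepsilon_m\le\varepsilon_0$. □

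Theorem 1 contains Theorem 16 of Klamroth and Tind (2007). No smoothness is assumed, and ties in (2) may be broken arbitrarily. As in their theorem, $m$ counts solutions of (2), not the weighted-sums subproblems into which (2) can be decomposed.

Note that the proof shares the scale invariance of the algorithm. Multiplying criterion $i$ by $t>0$ multiplies $y^j_i$ by $t$ and divides $d^j_i$ by $t$, leaving $s^j$ unchanged. The initial error also disappears from the bound eventually: once $m+1\ge2\cdot32^{k/2}$, we have $\eta_m\le\frac12$ and hence $\varepsilon_m\le32\,(2/(m+1))^{2/k}$.

For bicriteria problems the volume comparison is unnecessary. The vectors $s^0,\dots,s^m$ then lie on a quarter circle, so two of them enclose an angle of at most $\pi/(2m)$. By (4),

$$
\varepsilon_m\le\tan^2\frac{\pi}{2m}\qquad(k=1,\ m\ge2).
$$

### 3.2 Sharpness of the bound

The Euclidean ball is the classical example showing that the exponent $2/k$ is best possible (see Gruber 1993). The usual covering argument also shows that, for every $k$, the constant $64$ in (5) cannot be replaced by a number smaller than $\frac18$.

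**Theorem 2** *Let $Z=\{z\geqq0:\|z\|_2\le1\}$, and let $B_0=\{u:\sum_i|u_i|\le1\}$. Then $\eta_m\ge\frac18(m+1)^{-2/k}$ for all $k\ge1$ and $m\ge0$.*

*Proof* Here $\bar Z$ is the Euclidean unit ball, and $B_m\subseteq \bar Z$ has at most $2(k+1)+2^{k+1}m\le2^{k+1}(m+1)$ vertices. Define $\theta\in[0,\pi/2)$ by $\cos\theta=1-\eta_m$. For every unit vector $u$ we have $(1-\eta_m)u\in B_m$, so some vertex $v$ satisfies $\langle u,v\rangle\ge\cos\theta$. As $\|v\|_2\le1$, the caps of angular radius $\theta$ around the directions of the vertices cover the unit sphere.

Each cap occupies the fraction

$$
\frac{\int_0^\theta\sin^{k-1}t\,dt}{2\int_0^{\pi/2}\sin^{k-1}t\,dt}\le\frac12\sin^k\theta
$$

of the sphere. To see the inequality, substitute $\sin t=\sin\theta\sin\varphi$ in the numerator and use $\cos\varphi\le\cos t$. Consequently, $1\le2^k(m+1)\sin^k\theta$, and the claim follows from $\sin^2\theta\le2\eta_m$. □

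### 3.3 Nonconvex problems

Without convexity, Klamroth and Tind (2007, Sect. 4.5) work with increasing, generally nonconvex sets $B_m\subseteq\mathbb R^{k+1}_{\geqq}$ and the functions $\gamma_m(z):=\inf\{\lambda>0:z\in\lambda B_m\}$, the reference point again being the origin. Local Chebyshev problems supply a point $v^m\in Z_{\leqq}\cap\mathbb R^{k+1}_{\geqq}$ with $\gamma_m(v^m)\ge1$, and the box $[0,v^m]:=\{u:0\leqq u\leqq v^m\}$ is added to the approximation. Their Theorem 19 states that the error measured by $\gamma_m$, that is, $\gamma_m(v^m)-1$, tends to zero.

This does not depend on how the points are selected. It follows from the subsequence argument that is commonly used to prove the lemma of Dickson (1913).

**Theorem 3** *Let $B_0\subseteq B_1\subseteq\dots\subseteq\mathbb R^{k+1}_{\geqq}$, and let $(v^m)$ be a bounded sequence in $\mathbb R^{k+1}_{\geqq}$ with $\gamma_m(v^m)\ge1$ and $[0,v^m]\subseteq B_{m+1}$ for all $m$. Then $\gamma_m(v^m)\to1$.*

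*Proof* Otherwise there are $\delta>0$ and a subsequence along which $\gamma_m(v^m)>1+\delta$. Passing to a further subsequence, we may assume that every component of $v^m$ is monotone. Each component is then nonincreasing or converges to a positive limit. In both cases $v^q_i\le(1+\delta)v^p_i$ for all sufficiently large indices $p<q$ of the subsequence. For such indices, $v^q/(1+\delta)\in[0,v^p]\subseteq B_q$. Hence $\gamma_q(v^q)\le1+\delta$, a contradiction. □

The boundedness required in Theorem 3 follows from that of $Z$. Note that the theorem concerns the error at the selected points and does not provide a rate.

## 4 Conclusions

For bounded convex problems, every iteration of the gauge-based algorithm divides an optimal weighted sum into the shares of the individual criteria. The square roots of these shares form a unit vector, and by (4) the angle between the vectors of any two iterations is at least $\arctan\sqrt{\varepsilon}$, where $\varepsilon$ is the error in the later one. The rate $O(m^{-2/k})$ thus reduces to counting separated points on a $k$-dimensional sphere, and the bound on the normalized error is as independent of scaling as the algorithm itself.

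The argument relies on the nonnegativity of points and weights, which the reference point and the symmetric unit balls provide. Whether a similarly short proof gives data-independent bounds for other ordering cones is a question for further research.
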